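\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,graphicx}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\mathcal{G}_\bullet}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seq}{\subseteq}
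\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\mnu}{m^{\mathrm{NU}}}
\newcommand{\Hfin}{\mathcal{H}_{\mathrm{fin}}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\prob}[2]{\underset{#1}{\mathrm{Prob}}\left[#2\right]}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\evc}{eVCdim}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\App}{App}

\title[A Fundamental Theorem for Nonuniform CPAC Learning]{Limits of Recursively Enumerably Representable Classes and a Fundamental Theorem for Proper Nonuniform CPAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the hypothesis classes that a computable learner can learn properly and nonuniformly. Kattermann and Krapp proved that every recursively enumerably representable (RER) class is learnable in this sense. We show that an arbitrary class is learnable if and only if it is a uniformly effective union of classes of finite VC-dimension and each of its members is a limit, of a specific combinatorial kind, of one RER subclass. A stricter kind of limit characterizes learning with computable sample bounds, and any such bound can be replaced by one of optimal order. A weaker kind characterizes randomized learning, and the first condition alone characterizes improper learning. These four notions are distinct. In particular, proper computable learners cannot always be derandomized. We also characterize realizable computable PAC learning by RER classes of finite VC-dimension, which answers a question of Kattermann and Krapp.
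\end{abstract}
\maketitle

\section{Introduction}
In the theory of \emph{probably approximately correct} (PAC) learning, a learner is an arbitrary function from samples to hypotheses. By the Fundamental Theorem of Statistical Learning \cite{blumer}, a class has a successful learner exactly when its Vapnik--Chervonenkis (VC-)dimension is finite. Agarwal et al.~\cite{agar} showed that this fails for \emph{computable} PAC (CPAC) learning, in which the learner has to be an algorithm. Substitutes have since been found. Sterkenburg \cite{sterk} characterized proper learning with computable sample bounds through computable empirical risk minimization. Delle Rose et al.~\cite{rose} characterized improper learning through an effective VC-dimension, and proper learning through asymptotic empirical risk minimization.

These results concern sample bounds that hold uniformly over the class. In \emph{nonuniform} learning the bound may depend on the hypothesis with which the learner competes. The classical theorem here is due to Benedek and Itai \cite{benedek}: the learnable classes are the countable unions of classes of finite VC-dimension. This also fails for algorithms, as the countable class of all computable hypotheses has no computable nonuniform learner \cite{solo}, \cite[Theorem 18]{agar}.

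The closest earlier work is that of Kattermann and Krapp \cite{kk}. Their main result on nonuniform learning states that every \emph{recursively enumerably representable} (RER) class is properly nonuniformly CPAC learnable. In the other direction, they prove that every such learnable class has an RER subclass realizing the same samples. They point out that the first condition is not necessary and that the second is not sufficient. To our knowledge no exact condition has been published, for either proper or improper learners. (For characterizations in the different model of universal online learning, see \cite{ks}.)

In this paper we close the gap. Proper nonuniform CPAC learnability of a class $\H$ splits into two independent requirements. The first is a \emph{computable nonuniform witness}, a single algorithm certifying that $\H$ is a countable union of classes of finite VC-dimension. The second is an RER subclass $\G\seq\H$, listed in finite stages $\G_0\seq\G_1\seq\cdots$, such that each $h\in\H$ is well represented on $\{0,\dots,n\}$ by $\G_n$ for large $n$. There are three ways to read ``well represented'': by interpolation, by compression and by approximation. Each corresponds to its own notion of proper learning, as shown in Table~\ref{table}. No effectivity assumption is made on $\H$, which may be uncountable.

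\subsection{Organization and contributions.}
Section~\ref{sec prelims} collects definitions and known tools. Section~\ref{sec witness} treats improper learning (Theorem~\ref{thm improper}). It combines structural risk minimization with the computable No-Free-Lunch argument of \cite{agar,sterk} and the truncation argument of \cite{rose}.

Section~\ref{sec proper} contains the main result, Theorem~\ref{thm main}, of which the theorem of Kattermann and Krapp is the case $\G=\H$. The obstacle is that the members of $\G$ near a given $h\in\H$ may have unbounded complexity, so that uniform convergence does not apply to them. We therefore first select an improper hypothesis, charging each candidate a computable price for its later replacement by a member of $\G$. The replacement uses approximate sample compression, whose connection to learnability is due to Littlestone and Warmuth \cite{lw} and David, Moran and Yehudayoff \cite{dmy}. Using unlabeled points to make a learner proper is also a familiar idea, see for instance \cite{asilis}.

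Section~\ref{sec sep} separates the four nonuniform notions (Theorem~\ref{thm sep}). Section~\ref{sec real} answers \cite[Question 31]{kk} on realizable learning, and Section~\ref{sec sum} gives a summary. One technical proof is deferred to Appendix~\ref{app srm}.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|c||c||c|c||c|}
\hline
Learnability of $\H$ & & Witness & Condition on some RER class $\G$ & Result\\ \hline\hline
proper nonuniform SCPAC & $\Leftrightarrow$ & required & $\G\seq\H\seq\Int(\Gb)$ & \ref{thm main}\\ \hline
proper nonuniform CPAC & $\Leftrightarrow$ & required & $\G\seq\H\seq\Comp(\Gb)$ & \ref{thm main}\\ \hline
randomized proper nonuniform CPAC & $\Leftrightarrow$ & required & $\G\seq\H\seq\App(\Gb)$ & \ref{thm main}\\ \hline
nonuniform CPAC & $\Leftrightarrow$ & required & -- & \ref{thm improper}\\ \hline
realizable CPAC & $\Leftrightarrow$ & -- & $\S_\H\seq\S_\G$, $\vc(\G)<\infty$ & \ref{thm real}\\ \hline
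\end{tabular}}
\medskip
\caption{The characterizations proved here. See Definition~\ref{def witness} for witnesses and Definition~\ref{def limits} for $\Int$, $\Comp$ and $\App$.}\label{table}
\end{table}

\section{Preliminaries}\label{sec prelims}
\noindent Our notation largely follows \cite{kk}. Let $\N=\{0,1,\dots\}$, $\N_+=\N\setminus\{0\}$, $[m]=\{1,\dots,m\}$, $I_n=\{0,\dots,n\}$ and $\Y=\{0,1\}$. The domain is $\N$, and other countable domains are identified with it by a computable bijection. A \emph{hypothesis} is a map $h\colon\N\to\Y$, and a \emph{hypothesis class} is a nonempty set of these. Let $\F_n$ be the finite set of hypotheses vanishing outside $I_n$, and let $\Hfin=\bigcup_n\F_n$. The \emph{truncation} $h^{[n]}$ is the member of $\F_n$ that agrees with $h$ on $I_n$. The \emph{VC-dimension} $\vc(\H)$ is the supremum of the sizes of finite sets $X$ on which $\H$ realizes every labeling $y\in\Y^X$.

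A \emph{sample} is a nonempty tuple $S=((x_i,y_i))_{i\in[m]}$ over $\N\times\Y$, and the $x_i$ are its \emph{points}. The \emph{loss} of $h$ under a distribution $\D$ on $\N\times\Y$ is $L_\D(h)=\D(\{(x,y)\colon h(x)\ne y\})$. We write $\D_S$ for the empirical distribution of $S$ and $L_S$ for $L_{\D_S}$. The set of samples labeled by some member of $\H$ is $\S_\H$. The set of samples of any length that are labeled by $h$ and have all their points in $I_n$ is $\S_h^n$.

\begin{definition}
A class is \textbf{RER} if some algorithm lists programs computing exactly its members. A \textbf{computable learner} is a partial computable map from samples to programs for (total) hypotheses. A \textbf{randomized computable learner} computes from every sample a nonempty finite list of such programs, repetitions allowed, and outputs a uniformly random entry. A learner is \textbf{proper} for $\H$ if all its possible outputs lie in $\H$.
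\end{definition}

Learners are deterministic unless stated otherwise. For our purposes, the list model covers all coin-tossing learners that halt almost surely. Given $S$, search for $t$ such that all but a $2^{-|S|}$ fraction of the coin strings of length $t$ lead to halting within $t$ steps, and list the resulting outputs. This changes probabilities by at most $2^{-|S|}$.

\begin{definition}
A class $\H$ is \textbf{nonuniformly CPAC learnable} if there are a total computable learner $\A$ and a function $\mnu\colon\N_+^2\times\H\to\N_+$ such that
\[
\prob{S\sim\D^m}{L_\D(\A(S))\le L_\D(h)+1/a}\ge 1-1/b
\]
for all $a,b\in\N_+$, $h\in\H$, $m\ge\mnu(a,b,h)$ and all distributions $\D$. For a randomized learner the probability includes its random choice. We speak of \textbf{strong} nonuniform CPAC (\textbf{SCPAC}) learnability if we can take $\mnu(a,b,h)=F(a,b,\kappa(h))$ with $F\colon\N_+^2\times\N\to\N_+$ computable and $\kappa\colon\H\to\N$ arbitrary.
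\end{definition}

The following is the result that we improve. It is not used in our proofs.

\begin{fact}[{\cite[Theorem 23, Corollaries 25 and 26]{kk}}]\label{fact kk}
If $\H$ is RER, then $\H$ is properly nonuniformly CPAC learnable, and its subclasses are nonuniformly CPAC learnable. If $\H$ is properly nonuniformly CPAC learnable, then $\S_\G=\S_\H$ for some RER class $\G\seq\H$.
\end{fact}

A \emph{$k$-witness} for $\H$ assigns to each set of $k+1$ points a labeling that $\H$ does not realize. The \emph{effective VC-dimension} $\evc(\H)$ is the least $k$ for which a computable $k$-witness exists. It is finite exactly when $\H$ is agnostically CPAC learnable, that is, when $\mnu$ can be chosen independent of $h$ \cite{rose}.

We need three known tools. The short proofs of the last two are included because we use them in slightly modified form.

\begin{fact}[Uniform convergence, {\cite[Theorem 6.8]{sbd}}]\label{fact uc}
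There is an absolute constant $C\in\N_+$ such that for all $k,m\in\N_+$, $\delta\in(0,1)$, all classes $\P$ with $\vc(\P)\le k$ and all $\D$,
\[
\prob{S\sim\D^m}{\sup_{f\in\P}|L_\D(f)-L_S(f)|\le C\sqrt{\frac{k+\ln(1/\delta)}{m}}}\ge1-\delta .
\]
\end{fact}

Let $\A$ be a computable learner, possibly partial or randomized. For $|X|=2m$ and $y\in\Y^X$, let $\D_y$ be uniform on the graph of $y$. If $\A$ is defined on all samples of length $m$ from this graph, let $\err_\A(y)$ be the expectation of $L_{\D_y}(\A(S))$ for $S\sim\D_y^m$. Otherwise $\err_\A(y)$ is undefined. Thus $\err_\A$ is a partial computable function with rational values.

\begin{lemma}[No Free Lunch, cf.~\cite{agar,sterk}]\label{lem nfl}
Let $|X|=2m$.
\begin{enumerate}
\item For some $y\in\Y^X$, the value $\err_\A(y)$ is undefined or at least $1/4$.
\item If $\err_\A(y)$ is defined and $L_{\D_y}(\A(S))\le1/8$ with probability at least $7/8$ for $S\sim\D_y^m$, then $\err_\A(y)<1/4$.
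\end{enumerate}
\end{lemma}
\begin{proof}
For (1), suppose that all values are defined and choose $y$ uniformly. A uniform test point is absent from the sample with probability at least $1/2$. In that case its label is a fair coin independent of the output. So the average of $\err_\A(y)$ is at least $1/4$. In (2) we have $\err_\A(y)\le\frac78\cdot\frac18+\frac18=\frac{15}{64}$.
\end{proof}

\begin{lemma}[Truncation, cf.~\cite{rose}]\label{lem trunc}
Let $k\in\N_+$ and $\P_n\seq\F_n$ for $n\in\N$. Suppose that each set $X$ of size $k$ has a labeling $y_X$ such that $f\res_X\ne y_X$ whenever $X\seq I_n$ and $f\in\P_n$. Then $\vc(\bigcup_n\P_n)\le k$.
\end{lemma}
\begin{proof}
Let $x_1<\dots<x_{k+1}$ and $X=\{x_1,\dots,x_k\}$. If $f\in\P_n$ and $f(x_{k+1})=1$, then $X\seq I_n$, so $f\res_X\ne y_X$. Hence the labeling $(y_X,1)$ is not realized.
\end{proof}

\section{Nonuniform Witnesses}\label{sec witness}
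\noindent We begin with the requirement that proper and improper learning have in common. It asks for witnesses of all sizes, computed by one algorithm, such that each hypothesis is covered by one of them.

\begin{definition}\label{def witness}
Let $w$ assign a labeling $w(X)\in\Y^X$ to each nonempty finite $X\seq\N$. The \textbf{level} of a hypothesis $h$ is
\[
k_w(h)\coloneqq\inf\{k\in\N_+\colon h\res_X\ne w(X)\text{ for all $X$ with }|X|=k\}.
\]
We call $w$ a \textbf{nonuniform witness} for $\H$ if $k_w(h)<\infty$ for all $h\in\H$.
\end{definition}

\begin{example}\label{ex rer}
Let $g_1,g_2,\dots$ be a computable listing of an RER class. Let $w(X)$ be the first labeling of $X$ that no $g_i$ with $i<2^{|X|}$ realizes. Then $w$ is computable and $k_w(g_i)\le1+\log_2i$.

The class of all computable hypotheses has no computable nonuniform witness. Given a computable $w$, split $\N$ into consecutive intervals $X_1,X_2,\dots$ with $|X_k|=k$. The hypothesis that equals $w(X_k)$ on each $X_k$ is computable and has infinite level.
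\end{example}

All nonuniform learners in Theorems~\ref{thm improper} and~\ref{thm main} come from one version of structural risk minimization. A \emph{price} is a computable function $c(m,n,f)\in\Q_{\ge0}$, defined for $n\ge m\ge1$ and $f\in\F_n$. We write $\tau_\D(n)\coloneqq\D(\{(x,y)\colon x>n\})$.

\begin{lemma}\label{lem srm}
Let $w$ be a computable nonuniform witness for $\H$ and let $c$ be a price. There is an algorithm that, given a sample $S$ with points $x_1,\dots,x_m$, sets $n=\max\{m,x_1,\dots,x_m\}$ and finds $f\in\F_n$ with the following property. For all $\D$, $m$ and $\delta\in(0,1)$, with probability at least $1-2\delta$ over $S\sim\D^m$, every $h\in\H$ satisfies
\begin{multline}\label{eq srm}
L_\D(f)+c(m,n,f)+\tau_\D(n)\\
\le L_\D(h)+c(m,n,h^{[n]})+7C\sqrt{\frac{k_w(h)+\ln(1/\delta)}{m}} .
\end{multline}
\end{lemma}

The proof is given in Appendix~\ref{app srm}. The price $c=0$ settles the improper case.

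\begin{theorem}[Fundamental Theorem for nonuniform CPAC]\label{thm improper}
The following conditions on a hypothesis class $\H$ are equivalent:
\begin{enumerate}
\item $\H$ is nonuniformly SCPAC learnable.
\item $\H$ is nonuniformly CPAC learnable.
\item $\H$ is nonuniformly CPAC learnable with a randomized learner.
\item $\H$ has a computable nonuniform witness $w$.
\end{enumerate}
Under (4), there is a computable learner for which it suffices that
\begin{equation}\label{eq rate}
m\ge49C^2a^2\big(k_w(h)+\ln(2b)\big).
\end{equation}
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2)$\Rightarrow$(3) is clear. For (3)$\Rightarrow$(4), let $\A$ be the learner. It is total, so $\err_\A$ is total. If $|X|$ is even, let $w(X)$ be the first $y\in\Y^X$ with $\err_\A(y)\ge1/4$, which exists by Lemma~\ref{lem nfl}(1). If $|X|$ is odd, let $w(X)=0$. For $h\in\H$ and $|X|=2\mnu(8,8,h)$, Lemma~\ref{lem nfl}(2) gives $\err_\A(h\res_X)<1/4$. Hence $k_w(h)\le2\mnu(8,8,h)$.

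For (4)$\Rightarrow$(1), output the hypothesis $f$ of Lemma~\ref{lem srm} with $c=0$. Taking $\delta=1/(2b)$ gives \eqref{eq rate}.
\end{proof}

\begin{remark}\label{rem opt}
As a general bound in $a$, $b$ and the level, \eqref{eq rate} has optimal order. If $w$ always returns the all-ones labeling, the hypotheses of level at most $k+1$ are those taking the value $1$ at most $k$ times. They form a class of VC-dimension $k$, so competing with them takes $\Omega(a^2(k+\ln b))$ examples \cite[Theorem 6.8]{sbd}.
\end{remark}

\section{Proper Nonuniform Learning}\label{sec proper}
\noindent The necessary condition $\S_\G=\S_\H$ of Fact~\ref{fact kk} says that every finite part of every $h\in\H$ eventually appears in a listing of $\G$. It says nothing about how long one has to wait. We add this information by listing $\G$ in stages.

\begin{definition}\label{def limits}
A \textbf{filtration} $\Gb$ is a sequence $\G_0\seq\G_1\seq\cdots$ of nonempty finite classes such that a list of programs for $\G_n$ can be computed from $n$. Its union is denoted by $\G$. For a hypothesis $h$ we define:
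\begin{enumerate}
\item $h\in\Int(\Gb)$ (\textbf{interpolation}) if for all large $n$ some $g\in\G_n$ agrees with $h$ on $I_n$.
\item $h\in\Comp(\Gb)$ (\textbf{compression}) if for every $\eps>0$ there is $r\in\N_+$ such that for all large $n$ there is a map $\rho\colon I_n^r\to\G_n$ with the following property: every $S\in\S_h^n$ has points $z_1,\dots,z_r$, not necessarily distinct, with $L_S(\rho(z_1,\dots,z_r))\le\eps$.
\item $h\in\App(\Gb)$ (\textbf{approximation}) if for every $\eps>0$ and all large $n$, every $S\in\S_h^n$ satisfies $\min_{g\in\G_n}L_S(g)\le\eps$.
\end{enumerate}
\end{definition}

The unions of filtrations are exactly the RER classes. The three conditions concern one hypothesis at a time and impose no further effectivity. In particular, $r$, $\rho$ and the meaning of ``large'' may depend on $h$ and $\eps$ in an arbitrary way. We have
\[
\G\seq\Int(\Gb)\seq\Comp(\Gb)\seq\App(\Gb),
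\]
and taking $\eps<1/|S|$ shows that all four classes realize the same samples $S$.

\begin{theorem}[Fundamental Theorem for proper nonuniform CPAC]\label{thm main}
Let $\H$ be any hypothesis class.
\begin{enumerate}
\item $\H$ is properly nonuniformly CPAC learnable if and only if it has a computable nonuniform witness and $\G\seq\H\seq\Comp(\Gb)$ for some filtration $\Gb$.
\item $\H$ is properly nonuniformly CPAC learnable with a randomized learner if and only if it has a computable nonuniform witness and $\G\seq\H\seq\App(\Gb)$ for some filtration $\Gb$.
\item $\H$ is properly nonuniformly SCPAC learnable if and only if it has a computable nonuniform witness $w$ and $\G\seq\H\seq\Int(\Gb)$ for some filtration $\Gb$.
\end{enumerate}
In case (3), choose $n_h$ such that for every $n\ge n_h$ some $g\in\G_n$ agrees with $h$ on $I_n$. Then there is a proper computable learner for which it suffices that
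\begin{equation}\label{eq proper rate}
m\ge\max\big\{n_h,\ 49C^2a^2\big(k_w(h)+\ln(2b)\big)\big\}.
\end{equation}
\end{theorem}

The proof uses a procedure that replaces a known $f\in\F_n$ by a member of $\G_n$ with the help of unlabeled points. Its error is bounded by a price that can be computed before these points are seen. For a distribution $\mu$ on $I_n$, we abbreviate $\mu(\{x\colon g(x)\ne f(x)\})$ by $\mu(g\ne f)$.

\begin{lemma}\label{lem round}
For every filtration $\Gb$ there are a price $c$, a sequence $\beta_m\to0$ and an algorithm $R$ mapping $n\ge m$, $f\in\F_n$ and $u\in I_n^m$ to a member of $\G_n$, such that:
\begin{enumerate}
\item For all $n\ge m$, $f\in\F_n$ and all distributions $\mu$ on $I_n$,
\[
\prob{u\sim\mu^m}{\mu\big(R(n,f,u)\ne f\big)>c(m,n,f)}\le\beta_m .
\]
\item For every $h\in\Comp(\Gb)$ we have $\sup_{n\ge m}c(m,n,h^{[n]})\to0$ as $m\to\infty$.
\end{enumerate}
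If $R$ may make a random choice with rational probabilities, the statement holds with $\App(\Gb)$ in place of $\Comp(\Gb)$.
\end{lemma}
\begin{proof}
Let $t_m\coloneqq1/\lfloor m^{1/4}\rfloor$, so that $t_m\to0$, $t_m\ge1/m$ and $mt_m^2\ge\sqrt m$. For $u\in I_n^m$ put $d_u(g,f)\coloneqq\frac1m|\{i\in[m]\colon g(u_i)\ne f(u_i)\}|$.

\smallskip
\noindent\textbf{I.~The deterministic case:} For $J=(j_1,\dots,j_r)\in[m]^r$ write $u_J=(u_{j_1},\dots,u_{j_r})$. Define
\[
c(m,n,f)\coloneqq\min_{r\in[m]}\ \min_{\rho\colon I_n^r\to\G_n}\Big(2rt_m+\max_{u\in I_n^m}\ \min_{J\in[m]^r}d_u(\rho(u_J),f)\Big).
\]
All ranges are finite and can be computed, so $c$ is a price. The algorithm $R$ takes the first minimizing pair $(r,\rho)$, which depends only on $(m,n,f)$. It outputs $\rho(u_J)$ for a $J$ minimizing $d_u(\rho(u_J),f)$.

To prove (1), fix $J$ and let $u\sim\mu^m$. Obtain $u'$ from $u$ by redrawing the entries at the positions in $J$ independently from $\mu$. Then $u'\sim\mu^m$ is independent of $u_J$, and $d_{u'}$ differs from $d_u$ by at most $r/m\le rt_m$. Hoeffding's inequality for $u'$, conditionally on $u_J$, gives
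\[
\prob{u\sim\mu^m}{\mu(\rho(u_J)\ne f)>d_u(\rho(u_J),f)+2rt_m}\le e^{-2mr^2t_m^2}\le e^{-2r\sqrt m}.
\]
Put $\beta_m\coloneqq me^{-2\sqrt m}\le1$. The probability that this event occurs for some $J\in[m]^r$ is at most $\beta_m^r\le\beta_m$. If it occurs for none, the output $g$ satisfies
\[
\mu(g\ne f)\le\min_Jd_u(\rho(u_J),f)+2rt_m\le c(m,n,f).
\]

For (2), let $h\in\Comp(\Gb)$ and $\eps>0$. Choose $r$ and $n_0$ such that a map $\rho$ as in Definition~\ref{def limits} exists for all $n\ge n_0$. Each $u\in I_n^m$, labeled by $h$, is a sample in $\S_h^n$. Hence $c(m,n,h^{[n]})\le\eps+2rt_m$ whenever $n\ge m\ge\max\{r,n_0\}$.

\smallskip
\noindent\textbf{II.~The randomized case:} With $p$ ranging over the distributions on $\G_n$, define
\[
v(n,f)\coloneqq\min_p\max_{x\in I_n}\prob{g\sim p}{g(x)\ne f(x)},\qquad c(m,n,f)\coloneqq v(n,f)+3t_m .
\]
This is a linear program with rational data, so we can compute $v=v(n,f)$ and a rational optimal $p$. The algorithm $R$ draws $g_1,\dots,g_m$ independently from $p$ and outputs one that minimizes $d_u(g_i,f)$.

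The expectation of $\mu(g_i\ne f)$ is at most $v\le1$. By Markov's inequality, $\mu(g_i\ne f)>v+t_m$ has probability at most $v/(v+t_m)\le1/(1+t_m)$. So some $i$ satisfies $\mu(g_i\ne f)\le v+t_m$, except with probability $(1+t_m)^{-m}\le m^{-3/4}$. By Hoeffding's inequality, $|d_u(g_i,f)-\mu(g_i\ne f)|\le t_m$ for all $i$, except with probability $2me^{-2\sqrt m}$. This proves (1) with $\beta_m\coloneqq m^{-3/4}+2me^{-2\sqrt m}$.

For (2), the minimax theorem gives
\[
v(n,h^{[n]})=\max_\mu\min_{g\in\G_n}\mu(g\ne h)=\sup_{S\in\S_h^n}\min_{g\in\G_n}L_S(g).
\]
The second equality holds because empirical distributions are dense among the distributions on $I_n$. For $h\in\App(\Gb)$ the right-hand side tends to $0$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
`$\Rightarrow$' Let $\A$ be a proper learner of the respective kind. A computable nonuniform witness exists by Theorem~\ref{thm improper}. For a nondecreasing computable $\ell\colon\N\to\N_+$, let $\G_n$ consist of all possible outputs of $\A$ on samples of length at most $\ell(n)$ with points in $I_n$. Since $\A$ is total and proper, this is a filtration with $\G\seq\H$.

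In cases (1) and (2) take $\ell(n)=n+1$. Fix $h\in\H$ and $a\in\N_+$, and let $r=\mnu(a,2,h)$, $n\ge r$ and $S\in\S_h^n$. Apply the learning guarantee to $\D_S$. It yields a sample $S'$ of length $r$, made of entries of $S$, on which $\A$ has a possible output $g$ with $L_S(g)\le1/a$. As $g\in\G_n$, we get $h\in\App(\Gb)$. If $\A$ is deterministic, the map
\[
\rho(z_1,\dots,z_r)\coloneqq\A\big(((z_i,h(z_i)))_{i\in[r]}\big)
\]
sends the points of $S'$ to $g$. It does not depend on $S$, so $h\in\Comp(\Gb)$.

In case (3) write $\mnu(a,b,h)=F(a,b,\kappa(h))$ and take $\ell(n)=\max_{i,j\le n}F(j+2,2,i)$. Let $n\ge\kappa(h)$ and let $\D$ be uniform on the graph of $h\res_{I_n}$. Since $\ell(n)\ge\mnu(n+2,2,h)$, some $g\in\G_n$ has $L_\D(g)\le1/(n+2)$. Each point of $I_n$ has mass $1/(n+1)$, so $g$ agrees with $h$ on $I_n$.

\smallskip
\noindent`$\Leftarrow$' We start with case (3). Let $c(m,n,f)=0$ if some $g\in\G_n$ agrees with $f$ on $I_n$, and $c(m,n,f)=1$ otherwise. The learner computes $(n,f)$ by Lemma~\ref{lem srm}. It outputs such a $g$ if there is one, and a fixed $g\in\G_0$ otherwise. In both cases $g\in\H$ and
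\begin{equation}\label{eq replace}
L_\D(g)\le L_\D(f)+c(m,n,f)+\tau_\D(n).
\end{equation}
If $m\ge n_h$, then $n\ge n_h$ and so $c(m,n,h^{[n]})=0$. Now \eqref{eq srm} with $\delta=1/(2b)$ gives \eqref{eq proper rate}. This is a strong bound with $\kappa(h)=\max\{n_h,k_w(h)\}$.

In cases (1) and (2), take $c$, $\beta_m$ and $R$ from the corresponding version of Lemma~\ref{lem round}. On samples of length $1$, output a fixed member of $\G_0$. On a sample of length $M\ge2$, put $m=\lfloor M/2\rfloor$ and compute $(n,f)$ from the first $m$ entries by Lemma~\ref{lem srm} with the price $c$. Let $x'_1,\dots,x'_m$ be the next $m$ points, put $u_i=\min\{x'_i,n\}$, and output $g=R(n,f,u)\in\H$.

Condition on the first $m$ entries, and let $\mu$ be the law of $\min\{x,n\}$ for $(x,y)\sim\D$. Then $u\sim\mu^m$ and
\[
L_\D(g)\le L_\D(f)+\mu(g\ne f)+\tau_\D(n).
\]
By Lemma~\ref{lem round}(1), inequality \eqref{eq replace} thus holds with probability at least $1-\beta_m$. Combine it with \eqref{eq srm} for $\delta=1/(4b)$. With probability at least $1-1/(2b)-\beta_m$, every $h\in\H$ satisfies
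\[
L_\D(g)\le L_\D(h)+\sup_{n'\ge m}c(m,n',h^{[n']})+7C\sqrt{\frac{k_w(h)+\ln(4b)}{m}} .
\]
For fixed $h$ and $b$, the last two terms and $\beta_m$ do not depend on $\D$. They tend to $0$ by Lemma~\ref{lem round}. This is the required guarantee.
\end{proof}

Part (3) contains a dichotomy: a properly learnable class either has no strong sample bound for any proper computable learner, or it has one of order $a^2(\kappa(h)+\ln b)$. For RER classes we recover Fact~\ref{fact kk}, with the usual description-length bound \cite[Chapter 7]{sbd}.

\begin{corollary}\label{cor rer}
An RER class with computable listing $g_1,g_2,\dots$ is properly nonuniformly SCPAC learnable with $\mnu(a,b,g_i)\in\mathcal O(a^2\ln(2ib))$.
\end{corollary}
\begin{proof}
Apply \eqref{eq proper rate} to $\G_n=\{g_1,\dots,g_{2^n}\}$ and the witness of Example~\ref{ex rer}.
\end{proof}

In two common situations one of the two requirements can be dropped. An \emph{empirical risk minimizer} (ERM) for $\H$ is a learner whose output on $S$ minimizes $L_S$ over $\H$.

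\begin{corollary}\label{cor erm}
If $\H$ has a total computable ERM, then $\H$ is properly nonuniformly SCPAC learnable if and only if it has a computable nonuniform witness.
\end{corollary}
\begin{proof}
Let $\G_n$ consist of the outputs of the ERM on all labelings of $I_0,\dots,I_n$. Then $\G\seq\H\seq\Int(\Gb)$.
\end{proof}

\begin{corollary}\label{cor vc}
If $\vc(\H)<\infty$, then $\H$ is properly nonuniformly CPAC learnable if and only if $\G\seq\H\seq\App(\Gb)$ for some filtration. In particular, randomization does not help for such classes.
\end{corollary}
\begin{proof}
The condition is necessary, also for randomized learners, by Theorem~\ref{thm main}(2). Conversely, given $S$ with points $x_1,\dots,x_m$, minimize $L_S$ over $\G_n$ for $n=\max\{m,x_1,\dots,x_m\}$. Fix $h\in\H$ and $\eps>0$. For all large $m$ and every such $S$, some member of $\G_n$ disagrees with $h$ on at most $\eps m$ of the points. So the output has empirical loss at most $L_S(h)+\eps$. Now apply Fact~\ref{fact uc} to $\H$.
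\end{proof}

\begin{example}\label{ex poly}
On the domain $\Q^d$, let $\H$ consist of the hypotheses $\one_{\{p>0\}}$ for all polynomials $p$ with real coefficients. This class is uncountable, so it lies in no RER class, and its VC-dimension is infinite. Interpolating the majority labels of a sample by a rational polynomial gives a total computable ERM.

For $|X|\ge2$, let $j$ be maximal with $\binom{j+d}{d}<|X|$. Compute a nonzero $\lambda\in\Q^X$ with $\sum_{x\in X}\lambda_xq(x)=0$ for all monomials $q$ of degree at most $j$. The constant monomial shows that some $\lambda_x$ is positive. Let $w(X)$ label $x$ with $1$ exactly if $\lambda_x>0$, and let $w(X)=0$ on singletons. A polynomial $p$ realizing $w(X)$, $|X|\ge2$, has $\sum_x\lambda_xp(x)>0$, so its degree exceeds $j$. Thus $w$ is a computable nonuniform witness, and $\H$ is properly nonuniformly SCPAC learnable by Corollary~\ref{cor erm}.
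\end{example}

\section{Separating the Notions}\label{sec sep}
\noindent The witness cannot be omitted from Theorem~\ref{thm main}. For $\G_n=\F_n$, the class of all computable hypotheses lies between $\G$ and $\Int(\Gb)$, but it has no computable nonuniform witness by Example~\ref{ex rer}. We now show that the three kinds of limits are not interchangeable, and that none can be replaced by the condition $\S_\G=\S_\H$.

\begin{theorem}\label{thm sep}
There are classes $\H_1,\H_2,\H_3$, each contained in an RER class and each containing an RER class with the same realized samples, such that:
\begin{enumerate}
\item $\H_1$ is properly nonuniformly CPAC learnable, but not properly nonuniformly SCPAC learnable.
\item $\H_2$ is properly nonuniformly CPAC learnable with a randomized learner, but not with a deterministic one.
\item $\evc(\H_3)=1$, but $\H_3$ is not properly nonuniformly CPAC learnable, even with a randomized learner.
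\end{enumerate}
\end{theorem}

Let $W_e$ be the $e$-th recursively enumerable set and $W_{e,n}$ its finite part enumerated within $n$ steps. The set $\Inf=\{e\colon W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete and hence not $\Sigma^0_2$ \cite{soare}. We also use Ramsey's theorem: if the $k$-element subsets of an infinite set are colored with finitely many colors, then all $k$-element subsets of some infinite subset have the same color.

\begin{proof}
\textbf{I.~The common construction:} The domain is $\N\times Z$ for a countable set $Z$, and we call $\{e\}\times Z$ the $e$-th \emph{column}. For $A\seq Z$ let $g_{e,A}$ be the indicator of $\{e\}\times A$, and let $h_e=g_{e,Z}$. In each case we specify nonempty finite families $\B_{q,0}\seq\B_{q,1}\seq\cdots$ of subsets of $Z$, computable uniformly in $q\in\N_+$ and the second index. We then put
\[
\G_n\coloneqq\{g_{e,A}\colon e\le n,\ 1\le q\le|W_{e,n}|+1,\ A\in\B_{q,n}\},
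\qquad
\H\coloneqq\G\cup\{h_e\colon e\in\Inf\}.
\]
The class $\H$ lies in the RER class $\G\cup\{h_e\colon e\in\N\}$, so it has a computable nonuniform witness. If $e\in\Inf$ and $q$ is fixed, then for all large $n$ we have $g_{e,A}\in\G_n$ for every $A\in\B_{q,n}$. Recall that $\H\seq\App(\Gb)$ implies $\S_\G=\S_\H$.

\smallskip
\noindent\textbf{II.~The class $\H_1$:} Let $Z=\N$ and $\B_{q,n}=\{\N\setminus(j+q\N)\colon0\le j<q\}$. We show $h_e\in\Comp(\Gb)$ for $e\in\Inf$. Given $\eps$, take $q\ge\max\{2,1/\eps\}$ and $r=q-1$, and let $n$ be large. Call the $q$ sets $\{e\}\times(j+q\N)$ \emph{cells}. Let $\rho(z_1,\dots,z_r)\in\G_n$ be the indicator of column $e$ minus the first cell containing no $z_i$.

Let $S\in\S^n_{h_e}$. If $S$ has no point in column $e$, any choice of the $z_i$ gives loss $0$. Otherwise fix a cell containing the fewest points of $S$, counted with multiplicity. Some other cell meets $S$. Choose one point of $S$ from each other cell that meets $S$, and repeat points to reach length $r$. Then $\rho$ removes either the fixed cell or a cell that misses $S$, so the loss is at most $1/q$. By Theorem~\ref{thm main}(1), $\H_1$ is properly nonuniformly CPAC learnable.

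If it were so in the strong sense, there would be a filtration with $\G'\seq\H_1\seq\Int(\G'_\bullet)$. For finite $W_e$, no member of $\H_1$ equals $1$ on all of $(e,0),\dots,(e,|W_e|)$. Hence $e\in\Inf$ if and only if $h_e\in\Int(\G'_\bullet)$. The latter is a $\Sigma^0_2$ condition on $e$, a contradiction.

\smallskip
\noindent\textbf{III.~The class $\H_2$:} Let $Z$ be the set of two-element subsets of $\N$, viewed as edges. For a coloring $\chi\colon\N\to[q]$ let $A_\chi=\{\{v,v'\}\colon\chi(v)\ne\chi(v')\}$. Let $V(n)$ be the largest vertex occurring in a point of $I_n$, and let $\B_{q,n}$ consist of the sets $A_\chi$ with $\chi(v)=1$ for all $v>V(n)$.

Color $0,\dots,V(n)$ uniformly at random. Then $g_{e,A_\chi}$ disagrees with $h_e$ at each point of $I_n$ with probability at most $1/q$. So every $S\in\S^n_{h_e}$ has some $A\in\B_{q,n}$ with $L_S(g_{e,A})\le1/q$. Thus $\H_2\seq\App(\Gb)$, and Theorem~\ref{thm main}(2) provides a randomized proper learner.

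Suppose that $\A$ is a deterministic proper computable nonuniform learner for $\H_2$. Call $(e,m)\in\N\times\N_+$ \emph{good} if for every set $M$ of $2m$ pairwise disjoint edges there are $z_1,\dots,z_m\in M$ such that the hypothesis
\[
\A\big((((e,z_i),1))_{i\in[m]}\big)
\]
equals $1$ on more than $m$ points of $\{e\}\times M$. This is a $\Pi^0_1$ condition. If $e\in\Inf$, then $(e,\mnu(3,2,h_e))$ is good, by the learning guarantee for the uniform distribution on $\{e\}\times M$ with all labels $1$.

Now let $W_e$ be finite, $q=|W_e|+1$ and $m\in\N_+$. On column $e$, every member of $\H_2$ agrees with $g_{e,A_\chi}$ for some $\chi\colon\N\to[q]$. (For members belonging to other columns, take $\chi$ constant.) For each tuple $\bar v=(v_1,v_1',\dots,v_m,v_m')$ with $v_i<v_i'$, fix such a coloring $\chi_{\bar v}$ for the output of $\A$ displayed above, where $z_i=\{v_i,v_i'\}$. Give the tuple $(\bar v,t)$ the color $\chi_{\bar v}(t)$.

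These tuples have finitely many order types, where the order type records all relations $<$ and $=$ between entries. A tuple of a given order type is determined by its set of entries. Applying Ramsey's theorem once for each type, we find an infinite set $T=\{t_1<t_2<\cdots\}$ on which the color of a tuple depends only on its order type. Let $M=\{\{t_{2j-1},t_{2j}\}\colon j\in[2m]\}$. Suppose that $\bar v$ lists $m$ edges of $M$, possibly with repetitions, and that $\{t,t'\}\in M$ is not listed. The numbers $t,t'$ are consecutive in $T$ and do not occur in $\bar v$. So $(\bar v,t)$ and $(\bar v,t')$ have the same order type, and $\chi_{\bar v}(t)=\chi_{\bar v}(t')$. The output of $\A$ is therefore $0$ on all unlisted edges of $M$, and $(e,m)$ is not good.

It follows that $\Inf=\{e\colon\exists m\ (e,m)\text{ is good}\}$ is $\Sigma^0_2$, a contradiction.

\smallskip
\noindent\textbf{IV.~The class $\H_3$:} Let $Z=\N$ and $\B_{q,n}=\{\{0,\dots,q\}\}$. For $e\in\Inf$, the class $\G$ contains indicators of arbitrarily long initial segments of column $e$, so $\S_\G=\S_{\H_3}$. Two points in different columns are never labeled $(1,1)$, and points $(e,v),(e,v')$ with $v<v'$ are never labeled $(0,1)$. Since $|\H_3|>1$, this gives $\evc(\H_3)=1$.

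A randomized proper learner would yield a filtration with $\G'\seq\H_3\seq\App(\G'_\bullet)$. Consider the following $\Sigma^0_2$ condition on $e$: for all large $n$, each point of $I_n$ in column $e$ is labeled $1$ by some member of $\G'_n$. It holds for $e\in\Inf$, by taking $\eps=1/2$ and samples of length one. It fails for finite $W_e$, since then all members of $\H_3$ vanish at $(e,|W_e|+2)$. This is again a contradiction.
\end{proof}

\begin{remark}
The class $\H_2$ is countable, so structural risk minimization gives it a deterministic proper nonuniform learner. The need for randomness is thus caused by computability alone, and by Corollary~\ref{cor vc} it can only arise at infinite VC-dimension. Randomized and deterministic proper learners have also been separated in the different model of learning from positive examples, without computability constraints \cite{pos,pos2}. Ramsey's theorem is used for a lower bound in learning in \cite{dmy}. The idea behind $\H_1$, omitting one of many parts of a block, comes from the separation of uniform CPAC and SCPAC learning in \cite{rose}.
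\end{remark}

\section{Realizable Learning}\label{sec real}
\noindent A class $\H$ is \emph{realizably CPAC learnable} if there are a computable learner $\A$, defined at least on $\S_\H$, and a function $m_\H\colon\N_+^2\to\N_+$ with the following property. Whenever $L_\D(h)=0$ for some $h\in\H$ and $m\ge m_\H(a,b)$, we have $L_\D(\A(S))\le1/a$ with probability at least $1-1/b$ over $S\sim\D^m$. If $m_\H$ is computable, $\H$ is \emph{realizably SCPAC learnable}.

Kattermann and Krapp note that an RER class $\G$ with $\vc(\G)<\infty$ and $\S_\H\seq\S_\G$ suffices for this, and ask whether one always exists \cite[Question 31]{kk}. A partial learner need not yield a computable witness. However, Lemma~\ref{lem trunc} does not require the labelings $y_X$ to be computable, and this gives a positive answer.

\begin{theorem}[Fundamental Theorem for realizable CPAC]\label{thm real}
The following conditions on a hypothesis class $\H$ are equivalent:
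\begin{enumerate}
\item $\H$ is realizably SCPAC learnable.
\item $\H$ is realizably CPAC learnable.
\item Some RER class $\G\seq\Hfin$ satisfies $\vc(\G)<\infty$ and $\S_\H\seq\S_\G$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2) is clear. For (2)$\Rightarrow$(3), let $\A$ be the learner and $m=m_\H(8,8)$. Let $\P_n$ be the set of $f\in\F_n$ such that $\err_\A(f\res_X)$ is defined and below $1/4$ for every $X\seq I_n$ of size $2m$. Membership is confirmed by finitely many halting computations, so $\G=\bigcup_n\P_n$ is RER. By Lemma~\ref{lem nfl}(2), $h^{[n]}\in\P_n$ for all $h\in\H$ and $n$, so $\S_\H\seq\S_\G$. Lemma~\ref{lem nfl}(1) supplies the labelings $y_X$ for Lemma~\ref{lem trunc}, so $\vc(\G)\le2m$.

For (3)$\Rightarrow$(1), output the first $g$ in a listing of $\G$ with $L_S(g)=0$, as in \cite{agar}. The search halts on $\S_\H$, and a sample from a realizable distribution lies in $\S_\H$ almost surely. Fact~\ref{fact uc} for $\G$ gives a computable sample bound.
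\end{proof}

\section{Summary and Open Questions}\label{sec sum}
\noindent The RER property is the first member of the chain
\begin{align*}
\text{RER}&\ \Rightarrow\ \text{proper nonuniform SCPAC}\\
&\ \Rightarrow\ \text{proper nonuniform CPAC}\\
&\ \Rightarrow\ \text{randomized proper nonuniform CPAC}\\
&\ \Rightarrow\ \text{nonuniform CPAC}.
\end{align*}
Theorems~\ref{thm improper} and~\ref{thm main} characterize the other four members for arbitrary classes. Example~\ref{ex poly} and Theorem~\ref{thm sep} show that no implication can be reversed.

The necessity proofs of Theorems~\ref{thm improper} and~\ref{thm main} apply the guarantee for $h$ only to distributions with $L_\D(h)=0$. So for total learners, each of the four notions is equivalent to its restriction to such distributions. Totality is used to compute the witness and the filtration. Theorem~\ref{thm real} avoids it in the uniform setting, but we do not know how to do so in the nonuniform one.

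\begin{question}
Which classes $\H$ are nonuniformly learnable under realizable distributions by a computable learner that is only required to halt on $\S_\H$?
\end{question}

\appendix

\section{Proof of Lemma~\ref{lem srm}}\label{app srm}
\noindent We run structural risk minimization \cite[Chapter 7]{sbd} over the truncated classes of \cite{rose}, with the price added to the objective.

\begin{proof}
\textbf{I.~The algorithm:} For $k\in\N_+$ and $n\in\N$ let
\[
\P_{k,n}\coloneqq\{f\in\F_n\colon f\res_X\ne w(X)\text{ for all }X\seq I_n\text{ with }|X|=k\}.
\]
These finite sets can be computed from $k$ and $n$. We have $\P_{n+2,n}=\F_n$, since $I_n$ has no subset of size $n+2$. By Lemma~\ref{lem trunc}, the set $\P^k\coloneqq\bigcup_n\P_{k,n}$ has VC-dimension at most $k$.

Put $\pi(k)\coloneqq C\sqrt{2k/m}$. The algorithm picks $k\in[n+2]$ and $f\in\P_{k,n}$ minimizing
\[
L_S(f)+\pi(k)+c(m,n,f).
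\]
There are finitely many candidates and at least one. Their values are real algebraic numbers and can be compared effectively.

\smallskip
\noindent\textbf{II.~Two events:} Let $\lambda=\ln(1/\delta)$ and $\gamma=C\sqrt{\lambda/m}$. Apply Fact~\ref{fact uc} to each nonempty $\P^j$, $j\in\N_+$, with failure probability $\delta e^{-j}$. These probabilities sum to less than $\delta$. So with probability at least $1-\delta$, all $j\in\N_+$ and $f'\in\P^j$ satisfy
\begin{equation}\label{eq uc}
|L_\D(f')-L_S(f')|\le C\sqrt{(2j+\lambda)/m}\le\pi(j)+\gamma .
\end{equation}
The classes $\P^j$ do not depend on the sample, so this covers the random value of $n$.

Next, with probability at least $1-\delta$,
\begin{equation}\label{eq tail}
\tau_\D(n)\le\min\{1,\lambda/m\}\le\sqrt{\lambda/m}.
\end{equation}
This is trivial if $\lambda\ge m$. Otherwise let $s$ be the largest number such that the event $x\ge s$ has probability greater than $\lambda/m$ under $\D$. Some sample point is at least $s$, except with probability at most $(1-\lambda/m)^m\le\delta$. In that case $n\ge s$, and the maximality of $s$ gives $\tau_\D(n)\le\lambda/m$.

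\smallskip
\noindent\textbf{III.~The estimate:} Assume \eqref{eq uc} and \eqref{eq tail}. Let $h\in\H$ and $k'=\min\{k_w(h),n+2\}$. Then $h^{[n]}\in\P_{k',n}$, so $(k',h^{[n]})$ is a candidate. For the chosen pair $(k,f)$ we obtain
\begin{align*}
L_\D(f)+c(m,n,f)
&\le L_S(f)+\pi(k)+c(m,n,f)+\gamma\\
&\le L_S(h^{[n]})+\pi(k')+c(m,n,h^{[n]})+\gamma\\
&\le L_\D(h^{[n]})+c(m,n,h^{[n]})+2\pi(k')+2\gamma\\
&\le L_\D(h)+c(m,n,h^{[n]})+\tau_\D(n)+2\pi(k')+2\gamma .
\end{align*}
Add $\tau_\D(n)$ to both sides. Since
\[
2\tau_\D(n)+2\pi(k')+2\gamma\le\big(2+2\sqrt2\,C+2C\big)\sqrt{\frac{k_w(h)+\lambda}{m}}
\]
and $2+2\sqrt2\,C+2C\le7C$, inequality \eqref{eq srm} follows.
\end{proof}

\end{document}
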